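\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{No Scalar Schedule, Even Chosen in Hindsight, Accelerates\\ Anchored Gradient Descent Ascent Beyond Polylogarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth convex-concave problems, Anchored Gradient Descent Ascent reduces the squared gradient norm at the rate $\mathcal{O}(1/T)$, while the best first-order methods attain $\mathcal{O}(1/T^2)$. We show that no scalar schedule closes this gap. For every horizon $T$ we construct one unconstrained problem, of dimension quasi-polynomial in $T$, on which every sequence of real step sizes and real anchoring weights, shared by the two players, leaves a squared gradient norm of $\Omega(1/(T\log^8 T))$. The problem is fixed before the parameters, so the bound covers negative, adaptive, random and hindsight-optimal choices. It also covers any averaging of the iterates. More generally, if the method may save its history $R$ times and build new anchors from what it has saved, the optimal rate is $1/(RT)$ up to polylogarithmic factors, for all $1\le R\le T$.
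\end{abstract}

\section{Introduction}
Consider the problem
\[
\min_x\max_y L(x,y),
\]
where $L$ is smooth, convex in $x$ and concave in $y$. Write $z=(x,y)$ and $G=(\nabla_xL,-\nabla_yL)$. Gradient Descent Ascent (GDA) moves along $-G$ and can spiral away from the solution. The classical remedies, the extragradient and optimistic methods \citep{korpelevich,popov}, carry a second vector from one gradient evaluation to the next. Anchored GDA \citep{ryu}, which descends from the iteration of \citet{halpern}, carries only the iterate and pulls it toward the starting point:
\begin{equation}\label{eq:agda}
z_{t+1}=z_t-\alpha_tG(z_t)+\beta_t(z_0-z_t).
\end{equation}
\citet{surina} found a schedule for which $\|G(z_T)\|^2=\mathcal{O}(1/T)$, and \citet{caizheng} extended their result to monotone inclusions. Combining the anchor with an extragradient step gives $\mathcal{O}(1/T^2)$ \citep{yoonryu,leekim}, which is optimal among first-order methods \citep{yoonryu}.

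There are good reasons to hope that a better schedule would bring \eqref{eq:agda} closer to $1/T^2$. Step sizes alone accelerate gradient descent \citep{altschuler}, and they accelerate extragradient on biaffine problems \citep{wu}. Negative, player-dependent steps make GDA converge \citep{shugart}. Moreover, on quadratic problems \eqref{eq:agda} \emph{can} be fully accelerated. If $G(z)=Az+g$, $z_0=0$ and $\beta_t=1$, then \eqref{eq:agda} is Horner's rule, and $z_T$ can be $q(A)g$ for any polynomial $q$ of degree $T-1$ with nonzero coefficients. These points are dense in the Krylov space. This raises the following question: \emph{is the $1/T$ rate a property of the known schedules, or of the algorithm?}

We show that, up to a polylogarithmic factor, it is a property of the algorithm. For each $T$ there is a single problem on which no real numbers $\alpha_t,\beta_t$ give a squared gradient norm below order $1/(T\log^8T)$, however they are found. We also determine, up to polylogarithmic factors, how much extra memory helps. A method that takes steps of the form \eqref{eq:agda} and refreshes its other stored vectors $R$ times has optimal rate $1/(RT)$. Thus logarithmically many restarts gain at most a polylogarithmic factor, and the rate $1/T^2$ needs $T/\mathrm{polylog}(T)$ refreshes.

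To our knowledge, the best published lower bound that applies to \eqref{eq:agda} with arbitrary real parameters is the general $\Omega(1/T^2)$ bound. The $\Omega(1/T)$ bound of \citet{golowich} concerns methods with time-invariant coefficients. Both use quadratic problems, which by the Horner argument cannot yield our result. Recent lower bounds for gradient descent in convex minimization \citep{machen,jeonghong} treat predetermined schedules, so the hard problem may depend on the schedule. Here the schedule may depend on the problem.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Norms are Euclidean, $(s)_+=\max\{s,0\}$, and $\mathbb{C}$ is identified with $\R^2$. Intervals of times and of levels consist of integers.

\paragraph{Assumptions.} We consider differentiable functions $L:\R^d\times\R^d\to\R$ with the following properties.
\begin{enumerate}
\item \textit{Convexity-concavity}: $L$ is convex in $x$ and concave in $y$, so $G$ is monotone.
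\item \textit{Smoothness}: $G$ is $K$-Lipschitz.
\item \textit{Solvability}: $G(z^\star)=0$ for some $z^\star$.
\end{enumerate}
If $L$ is $\sigma$-strongly convex in $x$ and $\sigma$-strongly concave in $y$, then $\|G(z)\|\ge\sigma\|z-z^\star\|$.

\paragraph{Algorithms.} A sequence $z_0,\dots,z_T$ is an \emph{$R$-epoch run} if there are times $0=t_0\le t_1\le\dots\le t_R=T$ such that, whenever $t_r\le t<t_{r+1}$,
\begin{equation}\label{eq:run}
z_{t+1}=z_t-\alpha_tG(z_t)+\beta_t(z_0-z_t)+\zeta_t,\qquad \alpha_t,\beta_t\in\R,\quad \zeta_t\in\spn\{G(z_s):s\le t_r\}.
\end{equation}
An \emph{output} of the run is any point of $z_0+\spn\{G(z_s):s\le T\}$. Every iterate is an output, and so is every weighted average of iterates.

The definition does not restrict how the scalars and the times $t_r$ are chosen. They may come from line searches, from randomness, or from complete knowledge of $L$. The case $R=1$ contains \eqref{eq:agda}, and with it Euclidean dual averaging with arbitrary positive weights. The term $\zeta_t$ lets the method replace the anchor by any affine combination of the iterates seen up to time $t_r$. The case $R=T$ contains all methods whose iterates lie in $z_0$ plus the span of the past values of $G$.

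\section{Main Result}

\begin{theorem}[Lower bound]\label{thm:main}
There is a universal constant $c_\star>0$ with the following property. For all integers $1\le R\le T$ and all $K>0$, there is a function $L$ satisfying the assumptions of Section~\ref{sec:prelim}, with $d\le\exp(\mathcal{O}(\log^3(2T)))$ and $z^\star\ne0$, such that every output $\hat z$ of every $R$-epoch run of length $T$ from $z_0=0$ satisfies
\[
\|G(\hat z)\|^2\ge\frac{c_\star K^2\|z_0-z^\star\|^2}{RT\log^8(2T)}.
\]
Moreover, $L$ is $\sigma$-strongly convex-concave with $K/\sigma=\mathcal{O}(\sqrt{RT}\log^4(2T))$, and every such output satisfies $\|\hat z-z^\star\|\ge\|z_0-z^\star\|/15$.
\end{theorem}

For $R=1$ this matches the bound of \citet{surina} up to the logarithms. For general $R$ it is matched by an inexact Halpern iteration, as in \citet{diakonikolas}, with \eqref{eq:agda} as the inner loop. Appendix~\ref{app:upper} gives the short proof.

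\begin{theorem}[Upper bound]\label{thm:upper}
For all $1\le R\le T$ and $K>0$ there is a method, with coefficients depending only on $R,T,K$, that on every problem satisfying the assumptions of Section~\ref{sec:prelim} generates an $R$-epoch run with
\[
\|G(z_T)\|^2\le\frac{CK^2\|z_0-z^\star\|^2\log^2(2T)}{RT},
\]
where $C$ is a universal constant.
\end{theorem}

In infinite dimension, one problem serves for all horizons.

\begin{corollary}\label{cor:hilbert}
There are a smooth convex-concave function on a separable Hilbert space, with a saddle point, and a constant $c'>0$, such that every sequence \eqref{eq:agda} with $z_0=0$ and real $\alpha_t,\beta_t$ satisfies $\|G(z_t)\|^2\ge c'/(t\log^{10}(2t))$ for all $t\ge1$.
\end{corollary}

\noindent The proof of Theorem~\ref{thm:main} has five steps:
\begin{itemize}
\item \textit{The hard operator:} a slow chain of coordinates drives trees of fast rotating coordinates, which we call rotors.
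\item \textit{Progress requires a substantial step:} tiny steps cannot move far along the chain.
\item \textit{Substantial steps cannot be cancelled:} such a step excites the rotors, and undoing this takes a number of steps exponential in the depth of the trees.
\item \textit{Confinement:} one epoch advances only polylogarithmically many levels along the chain.
\item \textit{The min-max problem:} the operator is embedded in a convex-concave problem.
\end{itemize}

The chain is a zero-chain in the sense of \citet{carmon}: each coordinate is reached only through the previous one. An unrestricted method advances along it by one level per query. The purpose of the rotors is to slow down \eqref{eq:run}. Our doubling arguments are in the spirit of the compute-and-uncompute recursions of reversible computation \citep{bennett}.

\subsection{Step 1: The Hard Operator}
Fix $T$ and $R$. Let $\ell=\max\{30,\lceil\log_2(2T)\rceil\}$ and $Q=2^\ell$, and set
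\begin{gather*}
N=\lceil T/R\rceil+1,\qquad \mu=\frac1{4\sqrt N},\qquad \nu=2\mu^2=\frac1{8N},\qquad m=36R\ell^4,\\
D=\ell+2,\qquad \delta=Q^{-4},\qquad \xi=Q^{-6},\qquad h=Q^{-3\ell},\qquad \eta=h^2.
\end{gather*}
Then $N\le Q$ and $m\le Q^2$.

To each \emph{level} $j\in[0,m]$ attach a rooted tree of depth $D$, called tree $j$. Every non-leaf node $v$ has children $vn$ for $n=0,1,\dots,2Q/h$. Write $|v|$ for the depth of $v$, which is zero at a root. Let $\cE$ be the space of vectors $w=(c,Y)$ with one real coordinate $c_j$ per level and one complex coordinate $Y_v$ (a rotor) per node. Let $\cE_j$ be the subspace spanned by $c_0,\dots,c_j$ and the rotors of trees $0,\dots,j$. Let $e_0$ be the unit vector of $c_0$, and let $S$ be the skew-symmetric map $S(c,Y)=(0,\mathrm{i}Y)$. Put
\[
\rho_j(w)=\max_{0\le i\le j}2^{i-j}|c_i|,\qquad P_v(w)=\eta^{-|v|-1}|Y_v|.
\]
For the nodes of tree $j$ define, from the root down,
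\[
\phi_{\mathrm{root}}(w)=\Big(\rho_j(w)-\frac\delta2\|w\|\Big)_+,\qquad
\phi_{vn}(w)=\phi_v(w)\Big(1-\Big|\frac{P_v(w)}{h\rho_j(w)}-n\Big|\Big)_+,
\]
with $\phi_{vn}=0$ wherever $\phi_v=0$. So the children of $v$ sort the points $w$ by the relative size of the rotor $Y_v$. Define $\Phi:\cE\to\cE$ by
\[
\Phi_0=0,\qquad \Phi_{j+1}(w)=\mu\Big(1-\frac1m\Big)\sgn(c_j)\big(|c_j|-\delta\|w\|\big)_+,\qquad \Phi_v(w)=\eta^{|v|+1}\phi_v(w).
\]
It is positively homogeneous: $\Phi(sw)=s\Phi(w)$ for $s\ge0$. The hard operator is
\[
F(w)=\mu w+Sw-\Phi(w)-\mu e_0.
\]

\begin{lemma}\label{lem:operator}
The map $\Phi$ is $\mu(1-\frac1{2m})$-Lipschitz. The operator $F$ has a unique zero $w^\star\neq0$, whose distance from $\cE_{m/2}$ is at least $\|w^\star\|/15$.
\end{lemma}

\begin{proof}
The function $(s,r)\mapsto\sgn(s)(|s|-r)_+$, for $r\ge0$, is $1$-Lipschitz in each argument. Hence the chain part of $\Phi$ has Lipschitz constant at most $\mu(1-\frac1m)(1+\delta\sqrt m)$, and $\delta\sqrt m\le\frac1{4m}$. Appendix~\ref{app:lip} shows that the rotor part has Lipschitz constant at most $Q^{-4}\le\frac{\mu}{4m}$. Adding the two gives the first claim. So $F$ is Lipschitz and strongly monotone, and has a unique zero $w^\star=(c^\star,Y^\star)$.

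The equation $F(w^\star)=0$ gives $c_0^\star=1$ and $c^\star_{j+1}=(1-\frac1m)(c_j^\star-\delta\|w^\star\|)_+\in[0,1]$. It also gives $(\mu+\mathrm{i})Y_v^\star=\Phi_v(w^\star)$, so $\|Y^\star\|\le Q^{-4}\|w^\star\|$. Therefore $\|w^\star\|\le2\sqrt m$, and
\[
c_j^\star\ge(1-\tfrac1m)^m-2m^{3/2}\delta\ge\tfrac14-\tfrac2Q\ge\tfrac15\qquad\text{for all }j.
\]
The distance from $\cE_{m/2}$ is thus at least $\frac15\sqrt{m/2}\ge\|w^\star\|/15$.
\end{proof}

\subsection{Step 2: Progress Requires a Substantial Step}
Until Lemma~\ref{lem:confine}, fix a level $j_0\ge0$ and a sequence $w_0,w_1,\dots$ of at most $N$ steps with
\begin{equation}\label{eq:traj}
w_{t+1}=a_tw_t+b_t\big(\Phi(w_t)-Sw_t\big)+f_t,\qquad a_t,b_t\in\R,\quad f_t\in\cE_{j_0}.
\end{equation}
Assume also that $a_t^2+b_t^2=1$. We will see that every epoch reduces to this form by rescaling. With this normalization an unforced rotor keeps its modulus.

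Write $w_t=(c(t),Y(t))$. Level $j$ is \emph{open} at time $t$ if $|c_j(t)|>\delta\|w_t\|$. We have $\Phi_{j+1}(w_t)=0$ unless level $j$ is open, and always $|\Phi_{j+1}(w_t)|\le\mu|c_j(t)|$. Put $A_{s,t}=\prod_{r=s}^{t-1}a_r$. For $j>j_0$ and $p\le t$,
\begin{equation}\label{eq:duhamel}
c_j(t)=A_{p,t}\,c_j(p)+\sum_{s=p}^{t-1}b_sA_{s+1,t}\,\Phi_j(w_s).
\end{equation}
The sum $\sum_{s=p}^{t-1}b_s^2A_{s+1,t}^2$ telescopes to $1-A_{p,t}^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\mu\sum_{s=p}^{t-1}|b_sA_{s+1,t}|\le\mu\sqrt N=\frac14.
\end{equation}

\begin{lemma}\label{lem:climb}
Let $j>j_0$ and $p\le t$. Suppose that $c_j(t)\ne0$ and $|c_j(t)|\ge2\|w_p\|$. Then there is a time $s\in[p,t)$ at which level $j-1$ is open and $|c_{j-1}(s)|\ge2|c_j(t)|$.
\end{lemma}

\begin{proof}
The sum in \eqref{eq:duhamel} has modulus at least $|c_j(t)|/2>0$. By \eqref{eq:cs}, its modulus is at most a quarter of the largest $|c_{j-1}(s)|$ over the times $s\in[p,t)$ at which level $j-1$ is open.
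\end{proof}

A run can feed a coordinate by a tiny step taken at a huge iterate. To use that coordinate, it must then remove the huge iterate again. The next lemma shows that the cost of this doubles with each level.

\begin{lemma}\label{lem:substantial}
Let $j>j_0+\ell+1$ and $p\le r$. Suppose that level $j$ is open at time $r$ and that $H:=|c_j(r)|\ge2\|w_p\|$. Then there are a level $J\in[j-\ell-1,j-1]$ and a time $s\in[p,r)$ such that level $J$ is open at $s$, $|c_J(s)|\ge H$ and $|b_s|\ge\xi$.
\end{lemma}

\begin{proof}
Suppose not. For $t\in[p,r]$ let $\tilde c(t)=A_{t,r}\,c(t)$. For $J$ in the stated range,
\[
\tilde c_{J+1}(s+1)-\tilde c_{J+1}(s)=b_sA_{s+1,r}\,\Phi_{J+1}(w_s).
\]
By \eqref{eq:cs}, the increments with $|c_J(s)|<H$ have total modulus at most $H/4$. For any other nonzero increment, level $J$ is open and $|b_s|<\xi$. Then $|a_s|\ge\frac12$, so the increment has modulus at most $2\mu\xi|\tilde c_J(s)|\le\frac\xi2|\tilde c_J(s)|$. There are at most $Q$ increments, and $1/(2\xi Q)\ge2/\delta$. This proves:
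\begin{quote}
$(\ast)$ If $X\ge H$ and $\tilde c_{J+1}$ changes by at least $X/2$ between times $t_1<t_2$, then there is $s\in[t_1,t_2)$ at which level $J$ is open and $|\tilde c_J(s)|\ge2X/\delta$.
\end{quote}

Call $[t_1,t_2]\subseteq[p,r]$ a \emph{$J$-spike} if it contains a time $t$ at which level $J$ is open, $X:=|\tilde c_J(t)|\ge H$, and $\|\tilde c(t_1)\|,\|\tilde c(t_2)\|\le X/2$. Then $t_1<t<t_2$, and openness gives $\|\tilde c(t)\|\le X/\delta$.

We have $\|\tilde c(p)\|\le H/2$ and $\|\tilde c(r)\|\le H/\delta$. So $(\ast)$ with $X=H$ shows that $[p,r]$ is a $(j-1)$-spike. In a $J$-spike, $\tilde c_J$ changes by at least $X/2$ on each of $[t_1,t]$ and $[t,t_2]$. If $J\ge j-\ell$, then $(\ast)$ shows that both are $(J-1)$-spikes. After $\ell$ rounds, $[p,r]$ is divided into $Q$ intervals of length at least two. This contradicts $r-p\le N\le Q$.
\end{proof}

\subsection{Step 3: Substantial Steps Cannot Be Cancelled}
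Tree $J$ is \emph{active} at time $t$ if $\rho_J(w_t)>\frac\delta2\|w_t\|$. Its rotors are forced only at such times.

\begin{lemma}\label{lem:tree}
Let $J>j_0$, $p<q$ and $\varepsilon>0$, and write $u_t=\rho_J(w_t)$. Suppose that:
\begin{enumerate}
\item[(i)] $P_v(w_p)\le\varepsilon$ and $P_v(w_q)\le\varepsilon$ for every node $v$ of tree $J$;
\item[(ii)] if tree $J$ is active at times $r\le t$ in $[p,q]$ and $u_r\ge\varepsilon$, then $u_t\le e^{\nu(t-r)}u_r$.
\end{enumerate}
Then there is no time $s^\ast\in[p,q)$ at which level $J$ is open, $|c_J(s^\ast)|\ge\varepsilon/h$ and $|b_{s^\ast}|\ge\xi$.
\end{lemma}

\begin{proof}
By homogeneity we may take $\varepsilon=1$. For a node $v$ of tree $J$ write $P_v(s)=P_v(w_s)$, and let $k_v(s)=|b_s|\phi_v(w_s)$ be the \emph{kick} at time $s$. Since $Y_v(s+1)=(a_s-\mathrm{i}b_s)Y_v(s)+b_s\eta^{|v|+1}\phi_v(w_s)$ and $|a_s-\mathrm{i}b_s|=1$,
\begin{equation}\label{eq:tri}
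|P_v(s+1)-P_v(s)|\le k_v(s)\le P_v(s)+P_v(s+1).
\end{equation}
The \emph{support} of $v$ is the set of $s\in[p,q)$ with $\phi_v(w_s)>0$. It contains the supports of the children of $v$. Call $s\in[p,q)$ \emph{heavy} if the tree is active at $s$ and $u_s\ge1$. We always have $k_v(s)\le u_s$, and $k_v(s)\le1$ if $s$ is not heavy.

Note that $e^{\nu N}<1.14$. Summing \eqref{eq:tri} from a heavy time $s$ to $q$ and using (i) and (ii) gives $P_v(s)\le1+1.14Qu_s$. With $\tau_v(s)=P_v(s)/u_s$, this yields
\begin{equation}\label{eq:range}
\tau_v(s)\le2Q\qquad\text{for heavy }s.
\end{equation}
So if $v$ is not a leaf and $s$ is heavy, an integer $n$ nearest to $\tau_v(s)/h$ indexes a child of $v$. We call it the child \emph{selected by $s$}. It satisfies $k_{vn}(s)\ge k_v(s)/2$, and every time $t$ in its support has $|\tau_v(t)-\tau_v(s)|<2h$.

Suppose that $s^\ast$ exists. We first find a node with a kick that is not too small compared with any $u_t$ on its support. We then halve its support repeatedly.

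\medskip\noindent\emph{Part 1: the starting node.} In this part $P,k,\tau$ refer to the root. Let $U=u_{s^\ast}\ge Q^{3\ell}$. Since level $J$ is open at $s^\ast$, we have $k(s^\ast)\ge\xi U/2$. By \eqref{eq:tri}, $P\ge\xi U/4$ at time $s^\ast$ or $s^\ast+1$. Let $s'$ be the first heavy time from that time on. It exists, because $P(q)\le1$ and the non-heavy times change $P$ by at most $Q$ in total. Then $P(s')\ge\xi U/5$ and $u_{s'}\le1.14U$, so $\tau(s')\ge\xi/6$. By \eqref{eq:range} we have $u_{s'}\ge\xi U/(10Q)$, and then (ii) gives
\begin{equation}\label{eq:early}
u_r\ge Q^{3\ell-8}\qquad\text{for every heavy }r\le s'.
\end{equation}

Call a heavy time $s$ \emph{strong} if $k(s)\ge Q^{-9}u_s$. For a heavy time $t$, let $t^+$ be the first strong time in $[t,q)$, or $q$ if there is none. We claim that for heavy $t$,
\begin{equation}\label{eq:persist}
u_t\ge Q^9\ \text{ and }\ \tau(t)\ge\xi/16\quad\Longrightarrow\quad P(t^+)\ge e^{-\nu/2}P(t)\ \text{ and }\ t^+<q.
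\end{equation}
Indeed, each kick in $[t,t^+)$ is at most $1.14Q^{-9}u_t$, so their sum is at most $19Q^{-2}P(t)\le\frac\nu4P(t)$. This gives the inequality. Since $P(t)\ge Q^3/16$, it also gives $P(t^+)>1$, so $t^+\neq q$.

Let $r$ be the first heavy time with $\tau(r)\ge\frac\xi8e^{2\nu r^+}$. As $\frac18e^{1/4}<\frac16$, the time $s'$ qualifies, so $r\le s'$. Put $\bar s=r^+$. By \eqref{eq:early} and \eqref{eq:persist}, $\bar s$ is a strong time. Using also (ii) and \eqref{eq:range},
\begin{equation}\label{eq:sbar}
\tau(\bar s)\ge e^{-\nu/2-\nu(\bar s-r)}\tau(r)\ge\frac\xi8e^{2\nu r-\nu/2},\qquad u_{\bar s}\ge\frac{P(\bar s)}{2Q}\ge Q^{3\ell-16}.
\end{equation}

Let $v_1$ be the child of the root selected by $\bar s$, and let $W=Q^8u_{\bar s}$. We show that $u_t\le W$ on the support of $v_1$. Suppose that $t$ is in this support and $u_t>W$. Then $t$ is heavy, and $t<\bar s$ by (ii). Also $\tau(t)>\tau(\bar s)-2h\ge\xi/16$, so \eqref{eq:persist} applies to $t$. If $t^+=\bar s$, then
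\[
u_t\le16P(t)/\xi\le32P(\bar s)/\xi\le64Q^7u_{\bar s}<W,
\]
a contradiction. Otherwise $t\le t^+\le r-1$, because $[r,\bar s)$ contains no strong time. The minimality of $r$ and \eqref{eq:sbar} then give
\[
\tau(t)<\frac\xi8e^{2\nu(r-1)}\le\tau(\bar s)-\frac{\xi\nu}8\le\tau(\bar s)-2h,
\]
again a contradiction.

\medskip\noindent\emph{Part 2: halving.} For $1\le i\le D$ let $X_i=Q^{-8-2i}u_{\bar s}$. By \eqref{eq:sbar} and $\ell\ge30$, we have $X_i\ge Q^{\ell-28}\ge16Q$ and $X_i/W\ge Q^{-2\ell-20}\ge16h$. We construct a path $v_1,\dots,v_D$ down the tree such that $v_i$ has a kick of size at least $X_i$ and a support of at most $2^{1-i}Q$ elements. The node $v_1$ qualifies, since $k_{v_1}(\bar s)\ge Q^{-9}u_{\bar s}/2$.

Let $i<D$, $v=v_i$ and $X=X_i$. Call $s\in[p,q)$ \emph{significant} if $k_v(s)\ge X/(16Q)$. Significant times are heavy, and all other kicks sum to at most $X/16$. Let $s_1$ be the first significant time. Then
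\[
P_v(s_1)\le1+X/16\le X/8.
\]
Applying \eqref{eq:tri} to the kick of size at least $X$, we find $t>s_1$ with $P_v(t)\ge X/2$. Since $P_v(q)\le1$, there is a first significant time $s_2\ge t$, and $P_v(s_2)\ge7X/16$. By (ii) we have $u_{s_2}\le1.14u_{s_1}$, and by Part 1 we have $u_{s_1}\le W$. Therefore
\[
\tau_v(s_2)-\tau_v(s_1)\ge\Big(\frac7{16\cdot1.14}-\frac18\Big)\frac X{u_{s_1}}\ge\frac X{4W}\ge4h.
\]
Hence the children selected by $s_1$ and $s_2$ have disjoint supports. Each has a kick of size at least $X/(32Q)\ge X_{i+1}$. Let $v_{i+1}$ be the one with the smaller support.

The support of $v_D$ is nonempty and has at most $2^{1-D}Q=\frac12$ elements, which is impossible.
\end{proof}

\subsection{Step 4: Confinement}
Say that an interval $[p,q]$ \emph{has height $j$} if
\[
\max_{t\in[p,q]}|c_j(t)|>2\max\{\|w_p\|,\|w_q\|\}.
\]
Such an interval has length at least two. By Lemma~\ref{lem:climb}, an interval of height $j>j_0$ also has height $j-1$.

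\begin{lemma}\label{lem:split}
Suppose that $[p,q]$ has height $j>j_0+8\ell^3$. Then for some $r\in[p,q]$, both $[p,r]$ and $[r,q]$ have height $j-8\ell^3$.
\end{lemma}

\begin{proof}
Suppose not. Then for every level $i\ge j-8\ell^3$,
\begin{equation}\label{eq:nosplit}
\text{there is no $r\in[p,q]$ such that both $[p,r]$ and $[r,q]$ have height $i$.}
\end{equation}
Let $B=\frac12\max_{t\in[p,q]}|c_j(t)|$, so that $\|w_p\|,\|w_q\|<B$. Let $\varepsilon=\eta^{-D-1}B\ge2B$. Applying Lemma~\ref{lem:climb} $7\ell^3$ times, we find a time in $[p,q]$ at which level $j-7\ell^3$ is open and its coordinate has modulus at least
\[
2^{7\ell^3}B\ge2^{6\ell^3+21\ell^2}B=\varepsilon/h.
\]
Lemma~\ref{lem:substantial} now gives a level $J\ge j-7\ell^3-\ell-1$ and a time $s^\ast\in[p,q)$ at which level $J$ is open, $|c_J(s^\ast)|\ge\varepsilon/h$ and $|b_{s^\ast}|\ge\xi$. Hypothesis (i) of Lemma~\ref{lem:tree} holds by the choice of $\varepsilon$. To reach a contradiction it remains to verify (ii).

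Whenever tree $J$ is active, the maximum defining $\rho_J$ is attained at a level $i\ge J-4\ell$. This is because $2^{i-J}|c_i|>\frac\delta2\|w\|$ forces $2^{i-J}>2^{-4\ell-1}$.

Let the tree be active at $r\in[p,q]$ with $u=\rho_J(w_r)\ge\varepsilon$. Then $\|w_r\|<2Q^4u$, and $|c_i(r)|=2^{J-i}u\ge2\|w_p\|$ for some $i\in[J-4\ell,J]$. Put $i_0=J-4\ell-2\ge j-8\ell^3$. Applying Lemma~\ref{lem:climb} $i-i_0$ times gives
\[
\max_{t\in[p,r]}|c_{i_0}(t)|\ge2^{J-i_0}u=4Q^4u,
\]
so $[p,r]$ has height $i_0$. By \eqref{eq:nosplit}, $[r,q]$ does not. Hence $|c_{i_0}(t)|\le4Q^4u$, that is, $2^{i_0-J}|c_{i_0}(t)|\le u$, for all $t\in[r,q]$. Define
\[
\bar u_t=\max\Big\{u,\ \max_{i_0<i\le J}2^{i-J}|c_i(t)|\Big\},
\]
so that $\bar u_r=u$. For $i_0<i\le J$ and $t\in[r,q)$, equation \eqref{eq:traj} gives
\[
2^{i-J}|c_i(t+1)|\le\big(|a_t|+2\mu|b_t|\big)\bar u_t\le\sqrt{1+4\mu^2}\;\bar u_t\le e^\nu\bar u_t.
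\]
Thus $\bar u_t\le e^{\nu(t-r)}u$. At active times $\rho_J(w_t)\le\bar u_t$, which proves (ii).
\end{proof}

\begin{lemma}[Confinement]\label{lem:confine}
Let $w_0=0$, and let $w_0,w_1,\dots$ satisfy \eqref{eq:traj} for at most $N$ steps, with arbitrary real $a_t,b_t$. Then every $w_t$ and every $F(w_t)$ lies in $\cE_{j_0+9\ell^4}$.
\end{lemma}

\begin{proof}
Let $j_1=j_0+8\ell^4+4\ell+2$, and suppose that a level $j\ge j_1$ is open at some time $t$. We first normalize the steps before $t$. If $a_s=b_s=0$ for some $s<t$, take the last such $s$, discard the earlier times, and set $w_s=0$ and $a_s=1$. This leaves $w_{s+1},\dots,w_t$ unchanged. So we may assume that $n_s=(a_s^2+b_s^2)^{1/2}>0$ for all $s<t$. Now divide each $w_s$ by $\prod_{r<s}n_r$. By homogeneity, the new sequence satisfies \eqref{eq:traj} with $a_s^2+b_s^2=1$, and level $j$ is still open at its last time $t$.

Applying Lemma~\ref{lem:climb} $4\ell+1$ times with $p=0$ gives
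\[
\max_{s\le t}|c_{j-4\ell-1}(s)|\ge2Q^4|c_j(t)|>2\|w_t\|.
\]
So $[0,t]$ has height $j-4\ell-1>j_0+8\ell^4$. Then $\ell$ rounds of Lemma~\ref{lem:split} divide $[0,t]$ into $Q$ intervals of length at least two. This contradicts $t\le N\le Q$.

Hence no level $j\ge j_1$ is ever open, and the coordinates $c_j$ and $\Phi_j$ with $j>j_1$ vanish at all times. For $j>j_1+4\ell$ it follows that $\rho_j(w_t)\le2^{j_1-j}\|w_t\|\le\frac\delta2\|w_t\|$. So tree $j$ is never active, and its rotors are never forced and remain zero. Finally, $j_1+4\ell\le j_0+9\ell^4$.
\end{proof}

\subsection{Step 5: The Min-Max Problem}
We realize $F$ on the diagonal $x=y$ of a saddle function, an idea that goes back to \citet{krauss}. To preserve smoothness we use the following extension theorem \citep{wells,legruyer}. Let $\Omega$ be a subset of a Euclidean space, let $M>0$, and let $f$ and $g$ be a real function and a vector field on $\Omega$. Suppose that for all $z,z'\in\Omega$,
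\begin{equation}\label{eq:wells}
f(z')\le f(z)+\tfrac12\langle g(z)+g(z'),z'-z\rangle+\tfrac M4\|z'-z\|^2-\tfrac1{4M}\|g(z')-g(z)\|^2.
\end{equation}
Then there is a function $\Psi$ on the whole space, with $M$-Lipschitz gradient, such that $\Psi=f$ and $\nabla\Psi=g$ on $\Omega$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Omega=\{(w,w):w\in\cE\}$, $f=0$, $g(w,w)=(-\Phi(w),\Phi(w))$ and $M=\mu(1-\frac1{2m})$. The inner product in \eqref{eq:wells} vanishes because $g$ is orthogonal to $\Omega$, and $g$ is $M$-Lipschitz by Lemma~\ref{lem:operator}. So \eqref{eq:wells} holds and $\Psi$ exists. On $\cE\times\cE$ define
\[
L(x,y)=\frac\mu2\big(\|x\|^2-\|y\|^2\big)+\langle x,Sy\rangle-\mu\langle e_0,x-y\rangle+\Psi(x,y).
\]
Its gradient is $2$-Lipschitz, and it is strongly convex-concave with modulus $\sigma=\mu-M=\mu/(2m)$. Since $N\le3T/R$, we have $1/\sigma=\mathcal{O}(\sqrt{RT}\,\ell^4)$. Also $\dim\cE=\exp(\mathcal{O}(\ell^3))$. Since $S$ is skew-symmetric,
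\[
G(w,w)=(F(w),F(w)).
\]
Therefore $z^\star=(w^\star,w^\star)$, and every run from the origin has $z_t=(w_t,w_t)$ and $\zeta_t=(\zeta_t',\zeta_t')$, where
\begin{equation}\label{eq:reduced}
w_{t+1}=(1-\beta_t-\mu\alpha_t)w_t+\alpha_t\big(\Phi(w_t)-Sw_t\big)+\big(\zeta_t'+\mu\alpha_te_0\big).
\end{equation}

Subdividing an epoch preserves \eqref{eq:run}. So we may assume that there are at most $2R$ epochs, each of at most $\lceil T/R\rceil=N-1$ steps. We show by induction on $r$ that $w_s$ and $F(w_s)$ lie in $\cE_{9r\ell^4}$ for all $s\le t_r$. For $r=0$ this holds because $F(0)=-\mu e_0$. If it holds for $r$, then by \eqref{eq:reduced} the sequence $0,w_{t_r},w_{t_r+1},\dots,w_{t_{r+1}}$ satisfies \eqref{eq:traj} with $j_0=9r\ell^4$ and has at most $N$ steps. Lemma~\ref{lem:confine} gives the claim for $r+1$.

Since $18R\ell^4=m/2$, every output has the form $\hat z=(\hat w,\hat w)$ with $\hat w\in\cE_{m/2}$. Lemma~\ref{lem:operator} gives $\|\hat z-z^\star\|\ge\|z^\star\|/15$, and hence $\|G(\hat z)\|\ge\sigma\|z^\star\|/15$. Multiplying $L$ by $K/2$ does not change the set of runs, and gives the theorem for general $K$.
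\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hilbert}]
For $i\ge1$ let $L_i$ be the function of Theorem~\ref{thm:main} with $T=2^i$ and $R=K=1$. It satisfies $L_i(0)=0$. After a rescaling $L_i\mapsto s^2L_i(\cdot/s)$, its saddle point has norm $1/i$, and so $\|\nabla L_i(0)\|\le1/i$. Hence $\sum_iL_i$ is well defined on the Hilbert direct sum of the domains. It is smooth and convex-concave and has a saddle point.

Given $t$, choose $i$ with $t\le2^i\le2t$. The $i$th components of $z_0,\dots,z_t$, followed by steps with $\alpha=\beta=0$, form a $1$-epoch run for $L_i$. Theorem~\ref{thm:main} gives $\|G(z_t)\|^2=\Omega(2^{-i}i^{-10})$.
\end{proof}

\section{Note on Scope and Verification}
The lower bound concerns scalars shared by the two players. It does not apply to player-dependent steps, with which \citet{shugart} attain the optimal rate on strongly convex-concave problems. We have not optimized the power of the logarithm, and we do not know whether some choice of parameters beats $1/T$ by a logarithmic factor. The proofs have not been checked in a proof assistant.

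\appendix
\section{Lipschitz Bound for the Rotor Forcing}\label{app:lip}
Let $v$ be a node of tree $j$. Where $\rho_j>0$, the function $\phi_v$ is a product of locally Lipschitz functions. It vanishes near every nonzero point with $\rho_j=0$, and $0\le\phi_v(w)\le\|w\|$. So it is continuous, and locally Lipschitz away from the origin. It therefore suffices to bound the Jacobian of $(\Phi_v)_v$ at almost every point, and we may assume that all the functions involved are differentiable there.

If $\phi_v(w)=0$, then $w$ minimizes $\phi_v$ and the gradient vanishes. If $\phi_v(w)>0$, then $P_{v'}/\rho_j\le3Q$ for every proper ancestor $v'$ of $v$. Since $\rho_j$ is $1$-Lipschitz,
\[
\|\nabla(P_{v'}/\rho_j)\|\le\frac{\eta^{-|v'|-1}+3Q}{\rho_j}\le\frac{2\eta^{-|v|}}{\rho_j}.
\]
The root factor is $2$-Lipschitz and at most $\rho_j$, and the other factors lie in $[0,1]$. The product rule gives
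\[
\|\nabla\phi_v\|\le2+\frac{2|v|\eta^{-|v|}}h\le\frac{Q\eta^{-|v|}}h,\qquad\text{so}\qquad\|\nabla\Phi_v\|\le\frac{Q\eta}h=Qh.
\]
At any point, $\phi$ is positive for at most two children of each node. Hence it is positive for fewer than $2^{D+1}=8Q$ nodes of each tree. There are at most $2Q^2$ trees, so the Jacobian has norm at most $4Q^{5/2}h\le Q^{-4}$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
If $z_0=z^\star$, the method below stays at $z_0$. Otherwise, translate and scale so that $z_0=0$, $K=1$ and $\|z^\star\|=1$. Let $\Theta=\lceil4\log_2(2T)\rceil$. If $T<\Theta$, then $T$ is bounded and staying at $z_0$ suffices. Otherwise put
\[
R'=\min\{R,\lfloor T/\Theta\rfloor\},\quad n=\lfloor T/R'\rfloor,\quad\lambda=\sqrt{n/\Theta}\ge1,\quad\alpha=\frac\lambda{1+\lambda^2},\quad\beta=\frac1{1+\lambda^2}.
\]
Use $R'$ epochs of $n$ steps, and stay in place for any remaining steps. In epoch $r=0,\dots,R'-1$, iterate
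\[
z_{t+1}=z_t-\alpha G(z_t)+\beta(p_r-z_t),\qquad p_r=\frac r{r+1}\,z_{rn}.
\]
This has the form \eqref{eq:run} with $\zeta_t=\beta p_r$.

Let $\mathcal J=(I+\lambda G)^{-1}$, which is nonexpansive and fixes $z^\star$. The update map of epoch $r$ fixes $\mathcal Jp_r$. By monotonicity, its Lipschitz constant is at most $\sqrt{(1-\beta)^2+\alpha^2}=(1+\lambda^{-2})^{-1/2}$. Since $(1+\lambda^{-2})^{\lambda^2}\ge2$, one epoch shrinks the distance to $\mathcal Jp_r$ by a factor of at most $2^{-\Theta/2}\le\theta:=1/(4T^2)$. By induction on $r$, the points $z_{rn}$, $p_r$ and $\mathcal Jp_r$ lie within distance $(1+2\theta)^r\le2$ of $z^\star$, and
\[
\|z_{(r+1)n}-\mathcal Jp_r\|\le4\theta.
\]

Let $\bar p_0=0$ and $\bar p_{r+1}=\frac{r+1}{r+2}\mathcal J\bar p_r$ be the exact Halpern iteration. Nonexpansiveness gives $\|p_r-\bar p_r\|\le4\theta r$. For any nonexpansive map with a fixed point at distance one from $\bar p_0$, \citet{lieder} proved that $\|\bar p_r-\mathcal J\bar p_r\|\le2/(r+1)$. Since $G(\mathcal Jp)=(p-\mathcal Jp)/\lambda$,
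\[
\|G(z_T)\|\le\|G(\mathcal J\bar p_{R'-1})\|+4\theta R'\le\frac2{\lambda R'}+\frac1T.
\]
Finally, $nR'\ge T/2$ and $R'\ge R/(2\Theta)$, so $(\lambda R')^2\ge RT/(4\Theta^2)$. Together with $T^2\ge RT$, this gives the claimed bound. \qed

\end{document}
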